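# A Direct Proof of Glover's Theorem on Zero-One Implicit Enumeration

Claude

*Autonomous unpublished manuscript*

The main theorem behind Glover's multiphase-dual algorithm says that its backtracking process never repeats a solution and that, with valid tests, it generates an optimal solution of any feasible 0-1 problem. We prove this by two observations. Nonrepetition follows by looking at the leftmost term that changes. Optimality follows by looking at the last sequence that agrees with an optimal solution. The proof needs no subproblems, no invariant, and no ordering of the states. We also give a short proof of Glover's theorem on strongest surrogate constraints for feasible problems with two constraints, with an explicit range for its parameter $\epsilon$.

**T**HE PROBLEM considered here is

$$\text{minimize } wb,\qquad \text{subject to } wA\ge c,\quad w_i=0,1, \tag{1}$$

where $w$ is $1\times m$, $b$ is $m\times 1$, $A$ is $m\times n$, and $c$ is $1\times n$. Extending the work of BALAS [1], GLOVER [5] solved (1) by a tree search that stores only one partly underlined sequence of assignments. His Theorem 1 asserts that this search is correct.

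The proofs I know for this process and its close relatives fall into three groups: (i) induction on the number of variables, (ii) accounting for the solutions already excluded, and (iii) an invariant combined with an ordering of the states.

Glover's proof is of the first kind. It fixes a variable and applies the theorem to the two smaller problems. To be complete, it needs a hypothesis stronger than the theorem, since a bound found in the first branch may rightly prevent the second branch from generating its own optimum.

The second group includes GEOFFRION's reformulation [3], which is the closest later work, and GINSBERG's analysis of a more flexible search [4]. As I recall these arguments, they proceed along the run, showing that each step preserves the exclusions already made.

The third group comes from satisfiability, where the same process is called DPLL. NIEUWENHUIS, OLIVERAS, AND TINELLI [8] prove by induction that each implied term follows from the constraints and the choices before it. They obtain termination from a lexicographic ordering. MARIĆ AND JANIČIĆ [7] give machine-checked proofs of this type. Nonrepetition of solutions, as distinct from states, takes a further argument.

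In each group an auxiliary statement must be formulated and carried through the steps of the process. The proof below is simpler in that it needs no such statement. It consists of two extremal choices, read directly against the backtracking rule.

Its ingredients have precedents. The nonredundancy property established in its first half is, as I recall, the one used by Geoffrion. Attention to the leftmost change underlies any lexicographic argument, and following one optimal solution is customary in branch-and-bound. I know of no earlier proof of this theorem that uses the last agreeing sequence in place of an induction hypothesis or invariant.

## THE ENUMERATIVE PROCESS

WE USE the notation of reference 5. The *term* $i$ stands for $w_i=1$ and the term $\bar i$ for $w_i=0$. Each is the *complement* of the other, and the complement of a term $t$ is written $\bar t$. A *solution sequence* is a list of terms on distinct variables, some of which may be underlined. Variables not mentioned in it are *free*. A 0-1 vector *agrees* with a sequence if it satisfies all its terms.

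Constraints may be adjoined to (1) during the search, for example a bound $wb\le b_0$. Problem (1), together with all constraints adjoined so far, is the *augmented problem*. The process begins with the empty sequence and runs as follows, with $\sigma$ denoting the current sequence.†

1. If no variable is free, *generate* the solution given by $\sigma$ and go to Step 5. Otherwise, if the tests declare $\sigma$ terminal, go to Step 5.
2. If the tests force values on some free variables, go to Step 3. Otherwise go to Step 4.
3. Append the forced terms, underlined, and return to Step 1.
4. Choose any term on a free variable, append it without underlining, and return to Step 1.
5. If all terms are underlined, stop. Otherwise replace the rightmost nonunderlined term by its underlined complement, erase everything to its right, and return to Step 1.

† The flow charts of reference 5 were missing from the copy I used. This process, and Method A below, are written out from the descriptions in its text and appendix.

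The tests and choices may depend in any way on the history of the run, and the tests need not detect anything. We call the tests *valid* if they meet Glover's two requirements.

**(a)** Suppose a feasible solution $w$ of the augmented problem agrees with $\sigma$. Then $\sigma$ is not declared terminal, and $w$ satisfies every term forced at $\sigma$.

**(b)** The adjoined constraints, taken together, leave some optimal solution of (1) feasible (if there is one) until an optimal solution has been generated.

**THEOREM 1 (Glover).** *Whatever the tests and choices, the process stops and generates no solution twice. If the tests are valid and (1) is feasible, one of the solutions generated is optimal.*

The proofs are given in the appendix.

### Example

Minimize $5w_1+2w_2+2w_3$, subject to $w_1+w_2\ge1$ and $w_1+w_3\ge1$. One possible run is the following.

| Line | Sequence | Action |
|---|---|---|
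| 0 | empty | choose $1$ |
| 1 | $1$ | choose $\bar2$ |
| 2 | $1,\bar2$ | choose $\bar3$ |
| 3 | $1,\bar2,\bar3$ | generate $(1,0,0)$, adjoin $wb\le4$, backtrack |
| 4 | $1,\bar2,\underline3$ | generate $(1,0,1)$, backtrack |
| 5 | $1,\underline2$ | terminal, backtrack |
| 6 | $\underline{\bar1}$ | force $2$ and $3$ |
| 7 | $\underline{\bar1},\underline2,\underline3$ | generate $(0,1,1)$, stop |

Between lines 3 and 5, the leftmost term to change is $\bar2$, and its complement stands in line 5. The optimum $(0,1,1)$ agrees with line 0, is lost by a wrong choice, and is recovered at line 6 when that choice is reversed. The last line with which it agrees is the line that generates it. The proof shows that both things always happen.

NOTE 1. The nonrepetition argument also allows one solution agreeing with $\sigma$ to be generated whenever $\sigma$ is declared terminal. The optimality argument allows any additional solutions, such as Glover's feasible trial solutions, to be counted as generated.

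NOTE 2. A test may also fix a variable by dominance, discarding some optimal solutions while keeping another. Suppose that, until an optimum is generated, whenever $\sigma$ agrees with some optimal solution of (1), it is not declared terminal and its extension at Step 3 again agrees with some optimal solution. Theorem 1 holds with this assumption in place of validity. If no optimum were generated, we could apply the second half of the proof to the last sequence that agrees with *some* optimal solution, and obtain a contradiction.

## THE SURROGATE CONSTRAINT

THE OTHER substantial proof in reference 5 is that of its Theorem 3, which is independent of Theorem 1. Let $n=2$, and write the two slacks as

$$x(w)=wA_1-c_1,\qquad y(w)=wA_2-c_2,$$

where $A_1,A_2$ are the columns of $A$. Weights $u_1,u_2\ge0$, not both zero, define a *surrogate constraint* and the problem

$$\text{minimize } wb,\qquad\text{subject to } u_1x(w)+u_2y(w)\ge0,\quad w_i=0,1. \tag{2}$$

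The optimal value of (2) is the *strength* of the constraint. With the cutoff of Glover's Theorem 3, his Method A starts from any positive weights and proceeds as follows.

1. Find an optimal solution $w$ of (2).
2. If $w$ is feasible for (1), or satisfies the constraint violated by the first solution found, stop. Select the stronger of the last two surrogate constraints (or the only one, in the first round).
3. Otherwise let $f$ be the weighted slack of the satisfied constraint and $g$ the weighted deficit of the violated one. Multiply the weight of the violated constraint by $f/g+\epsilon$, and return to Step 1.

For each 0-1 vector $w$ whose slacks have strictly opposite signs, put $r(w)=-x(w)/y(w)>0$. These ratios are finite in number, so every sufficiently small $\epsilon>0$ satisfies

$$r(v)>r(w)\quad\text{implies}\quad r(v)>(1+\epsilon)\,r(w). \tag{3}$$

**THEOREM 2.** *Let (1) be feasible and have two constraints, and let $\epsilon>0$ satisfy (3). Then Method A stops and selects a surrogate constraint of maximum strength. If $A$ and $c$ are integer and $|x(w)|,|y(w)|\le M$ for all 0-1 vectors $w$, where $M\ge1$, then every $\epsilon$ with $0<\epsilon<1/M^2$ satisfies (3).*

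Glover asserts the existence of a suitable $\epsilon$. The ratio $r$ and the comparison of the last two solutions are his. Later methods for finding surrogate weights are given in references 2 and 6. The simplification here is to fix $\epsilon$ by (3) before the run begins, after which only the last two solutions need to be compared.

## EXTENSION TO BOUNDED INTEGER VARIABLES

GLOVER closes with a sketch of an extension to bounded integer variables. The proof of Theorem 1 covers the following two-way version of it. Let $w$ range over a finite box $X$ of integer points, and take as complementary terms $w_i\le k$ and $w_i\ge k+1$. Append a term only if it and its complement are each satisfied by some point of $X$ agreeing with $\sigma$. Read "no variable is free" as "exactly one point of $X$ agrees with $\sigma$." The proof then applies with $|X|$ in place of the bounds $2^m$ and $m$.

## APPENDIX

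### Proofs of Theorems

**Proof of Theorem 1.** *Nonrepetition.* Let $\sigma$ be a sequence that reaches Step 5, and let $\tau$ be any later sequence. Let $t$ be the leftmost term of $\sigma$ that is replaced or erased on the way to $\tau$. Erasure at its position would require a replacement further left, so it cannot occur. Thus $t$ is replaced by $\underline{\bar t}$, which, being underlined, is not replaced again. Hence $\sigma$ contains $t$ and $\tau$ contains $\bar t$, and no vector agrees with both.

It follows that no solution is generated twice, and that Step 5 is reached at most $2^m$ times. Steps 3 and 4 lengthen the sequence, which has at most $m$ terms. So the process stops.

*Optimality.* By (b), either an optimal solution is generated, or some optimal solution $w$ satisfies all the constraints ever adjoined. In the second case let $\sigma$ be the last sequence of the run that agrees with $w$. There is one, since the empty sequence agrees with $w$.

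Suppose $\sigma$ has a free variable. By (a), $\sigma$ is not declared terminal, and forced terms would give a later sequence agreeing with $w$. So Step 4 appends a term $t$. While $t$ stands without underlining, Step 5 can neither stop the process nor replace a term to its left. Since the process does stop, $\sigma,t$ is eventually followed by $\sigma,\underline{\bar t}$. One of these two sequences agrees with $w$, contrary to the choice of $\sigma$. Hence $\sigma$ has no free variable, and Step 1 generates $w$. ∎

**Proof of Theorem 2.** Since (1) is feasible, (2) always has an optimal solution. The first solution found satisfies at least one constraint of (1). Number the constraints so that it has $x\ge0$. Interchanging them inverts every ratio $r$ and so preserves (3). The method now stops exactly when it finds a solution with $y\ge0$.

Put $k=u_2/u_1>0$. If the current solution $w$ has $y(w)<0$, then $x(w)+ky(w)\ge0$ gives $x(w)>0$ and $k\le r(w)$. Step 3 has $f/g=r(w)/k$, so it replaces $k$ by $k'=r(w)+\epsilon k$, and

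$$k\le r(w)<k'\le(1+\epsilon)\,r(w). \tag{4}$$

Thus $r$ increases strictly from one nonfinal round to the next, and the method stops.

Let $v$ be the final solution. If $v$ is feasible for (1), it satisfies every surrogate constraint. Then no strength exceeds $vb$, which is the strength of the last constraint.

Otherwise $x(v)<0$, and $v$ has a predecessor $w$. From $x(v)+k'y(v)\ge0$ we obtain $y(v)>0$ and $r(v)\le k'$. By (4) and (3), $r(v)\le r(w)$. Now take any weights $u_1,u_2\ge0$. Their surrogate constraint is satisfied by $w$ if $u_2\le r(w)u_1$, and by $v$ if $u_2\ge r(v)u_1$. At least one of these cases holds. So no strength exceeds $\max(wb,vb)$, which is the strength of the constraint selected.

Finally, for integer data, $r(v)/r(w)$ is a quotient of positive integers with denominator at most $M^2$. If it exceeds 1, it is at least $1+1/M^2$. This gives (3) whenever $0<\epsilon<1/M^2$. ∎
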